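# Optimal versus random factorization in maximization of a PSD quadratic form

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex quadratic form on a polytope can be bounded from above by factorizing its matrix and replacing the Euclidean norm by another norm. Hladík, Hartman and Zamani showed that the best such bound is one side of a max–min duality. We ask whether, on a fixed polytope, the best factorization has a better guarantee than a random one, in the worst case over positive definite objectives. For norms invariant under permutations and sign changes, it is better by at most an absolute constant factor. We determine both guarantees up to absolute constants, for every such norm and every polytope spanning $\mathbb R^n$. For the $\ell_1$-norm, the worst ratio of the best bound to the optimum always has order $n$. For the maximum norm, it has the order of the largest dimension of an almost round image of the symmetrized polytope. It is always at least $(2-o(1))\ln n$, and simplices attain this value. For general norms, the largest advantage of the best factorization has order $n$.

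**Keywords** Convex quadratic form · Duality gap · Symmetric norm · Random orthogonal matrix · Dvoretzky's theorem

## 1 Introduction

Let $n\ge2$, let $\mathcal M$ be a convex polytope whose linear span is $\mathbb R^n$, and let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. We are interested in upper bounds on
$$f^*=\max\ x^TAx\ \text{ subject to }\ x\in\mathcal M .$$
Fix a vector norm $\|\cdot\|$, and let $\beta$ be the least number such that $\|x\|_2\le\beta\|x\|$ for all $x$. Each factorization $A=R^TR$ with $R\in\mathbb R^{n\times n}$ gives the bound
$$f^*\le h(R):=\beta^2\max_{x\in\mathcal M}\|Rx\|^2 .$$
These bounds were introduced by Hladík and Hartman [9] for the maximum norm, where $h(R)$ is obtained from $2n$ linear programs. Hladík, Hartman and Zamani [10] treated general norms. If $G$ is one factor of $A$, then all factors have the form $HG$, where $H$ belongs to the set $\mathcal H$ of orthogonal matrices. By [10, Theorem 2],
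$$f^*=\beta^2\max_{x\in\mathcal M}\min_{H\in\mathcal H}\|HGx\|^2\le\beta^2\min_{H\in\mathcal H}\max_{x\in\mathcal M}\|HGx\|^2=:h^* .$$

**The question.** Finding $h^*$ is a nonconvex problem, whereas drawing $H$ from the uniform (Haar) distribution on $\mathcal H$ is easy. Put $\tilde h:=\mathbb E\,h(HG)$, which does not depend on the choice of $G$, and define
$$\Gamma(\mathcal M):=\sup_A\frac{h^*}{f^*},\qquad \widetilde\Gamma(\mathcal M):=\sup_A\frac{\tilde h}{f^*}.$$
Thus $\Gamma(\mathcal M)$ is the worst duality gap on $\mathcal M$, and $\widetilde\Gamma(\mathcal M)$ is the guarantee available without any optimization. How much smaller than $\widetilde\Gamma(\mathcal M)$ can $\Gamma(\mathcal M)$ be?

Section 2 shows that both have the same order whenever the norm is invariant under permutations and sign changes, and gives a formula for this order. Section 3 specializes to the maximum norm. In the worst-case sense, it settles the problem raised in [10, Section 5] of which feasible sets suit the method. Section 4 answers the question for norms with less symmetry.

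**Related work.** For the maximum norm, [10] proves $h^*\le nf^*$ and gives an example with $h^*=\frac32f^*$. The closest earlier lower bound we know of concerns the representation of Gram matrices by uniformly bounded functions. Improving on Kashin and Szarek [11], Alon et al. [1] showed that $n$ unit vectors may require functions of size $\sqrt{\ln n}$, up to a constant. In our terms, this is a lower bound of order $\ln n$ for the maximum norm on a simplex. Our upper estimate of $\widetilde\Gamma$ is a standard application of Chevet's inequality. The main new result is the matching lower estimate, which has to hold against all factorizations at once. The influence of the feasible set on other relaxations of quadratic maximization is studied in [3,14].

**Notation.** A norm is *absolute* if it is invariant under sign changes of the entries. An absolute norm is *symmetric* if it is invariant under all permutations of the entries, and *transitive* if it is invariant under some transitive group of permutations. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors. We write $e$ for the vector of ones, $B_d$ for the Euclidean unit ball of $\mathbb R^d$, and $L(x):=1+\ln x$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The vector $\xi$ and the matrix $Z$ have independent standard normal entries. For a compact set $\mathcal S$, put $r(\mathcal S):=\max_{x\in\mathcal S}\|x\|_2$ and $w(\mathcal S):=\mathbb E\max_{x\in\mathcal S}\xi^Tx$. Finally, $\mathcal K:=\operatorname{conv}(\mathcal M\cup-\mathcal M)$. Replacing $\mathcal M$ by $\mathcal K$ changes neither $f^*$ nor $h(R)$.

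## 2 Duality gap for symmetric norms

Besides $\beta$, we need two parameters of the norm,
$$\ell:=\mathbb E\|\xi\|,\qquad b:=\max_{\|x\|_2=1}\|x\| .$$
The feasible set enters through one parameter. Let $k=k(\mathcal M)$ be the largest integer for which some $P\in\mathbb R^{k\times n}$ satisfies
$$B_k\subseteq P\mathcal K\subseteq 2B_k. \tag{1}$$
Clearly $1\le k\le n$.

**Theorem 1** *For every symmetric norm and every polytope $\mathcal M$ spanning $\mathbb R^n$, we have*
$$\Gamma(\mathcal M)\asymp\widetilde\Gamma(\mathcal M)\asymp\frac{\beta^2}{n}\big(\ell^2+b^2k(\mathcal M)\big).$$

Since $\Gamma\le\widetilde\Gamma$, the theorem follows from Propositions 1–3 below. We write $\Gamma_p$ for the gap of the $\ell_p$-norm.

**Corollary 1** *We have*
$$\Gamma_p(\mathcal M)\asymp\begin{cases}n^{2/p-1}&1\le p\le2,\\ \min\{p,\ln n\}+n^{-2/p}k(\mathcal M)&2\le p\le\infty.\end{cases}$$

*Proof* It is well known that $\ell^2\asymp n^{2/p}\min\{p,\ln n\}$; see [2]. For $p\le2$, we have $\beta=1$ and $b^2k\le b^2n=n^{2/p}$. For $p\ge2$, we have $\beta^2=n^{1-2/p}$ and $b=1$. □

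In particular, the $\ell_1$-norm loses a factor of order $n$ on every feasible set.

**Remark 1** Theorem 1 compares suprema over $A$. It does not compare $h^*$ and $\tilde h$ for an individual objective. For the maximum norm, $\mathcal M=[-e,e]$ and $A=I_n$, we have $h^*=f^*$, while $\tilde h\asymp nf^*$.

### 2.1 Auxiliary results

We use the following classical facts; see [2,4,12].

**(F1)** *Concentration.* If $F$ is $\alpha$-Lipschitz for the Euclidean norm, then $\operatorname{Var}F(\xi)\le\alpha^2$. For $\tau>0$, each of the events $\pm(F(\xi)-\mathbb EF(\xi))\ge\tau$ has probability at most $\exp(-\tau^2/(2\alpha^2))$.

**(F2)** *Chevet–Gordon inequality.* For origin-symmetric compact sets $\mathcal S,\mathcal T$,
$$\mathbb E\max_{x\in\mathcal S,\,y\in\mathcal T}y^TZx\le r(\mathcal S)w(\mathcal T)+r(\mathcal T)w(\mathcal S).$$

**(F3)** *Gaussian maxima.* We have $\sqrt{2d/\pi}\le w(B_d)\le\sqrt d$. Vectors $u_1,\dots,u_p\in B_d$ satisfy $\mathbb E\max_i|u_i^T\xi|\le\sqrt{2\ln(2p)}$. Call them *separated* if they are unit vectors and $|u_i^Tu_{i'}|\le\frac12$ for $i\ne i'$. In that case, Sudakov's inequality gives $\mathbb E\max_i|u_i^T\xi|\ge c_0\sqrt{L(p)}$ with an absolute constant $c_0\in(0,1)$.

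**(F4)** *Dvoretzky–Milman theorem, for projections.* We have $k\ge c\ln n$, and $w(G\mathcal K)\le C\sqrt k\,r(G\mathcal K)$ for every nonsingular $G$.

**(F5)** *John's theorem.* After a nonsingular linear transformation of $\mathcal M$, there are unit vectors $x_j\in\mathcal M$ and weights $\lambda_j>0$ such that
$$\tfrac1{\sqrt n}B_n\subseteq\mathcal K\subseteq B_n,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_jx_jx_j^T=\tfrac1nI_n. \tag{2}$$

Such a transformation does not change $\Gamma$, $\widetilde\Gamma$ or $k$. We therefore assume (2) in all proofs; explicit examples are given in their own coordinates.

The first lemma lets us use objectives of low rank.

**Lemma 1** *For any norm and any nonzero $P\in\mathbb R^{d\times n}$, $d\le n$, there is $U\in\mathbb R^{n\times d}$ such that $U^TU=I_d$ and*
$$\beta^2\max_{x\in\mathcal K}\|UPx\|^2\le\Gamma(\mathcal M)\,r(P\mathcal K)^2 .$$

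*Proof* Append zero rows to $P$ to get a square matrix, and let $G_i$ be nonsingular matrices converging to it. There are $H_i\in\mathcal H$ with $h(H_iG_i)\le\Gamma(\mathcal M)r(G_i\mathcal K)^2$. Pass to a convergent subsequence of $H_i$, and let $U$ consist of the first $d$ columns of the limit. □

### 2.2 Random factorization

The comparison of orthogonal and Gaussian matrices used here goes back to [13].

**Proposition 1** *For any norm, $\widetilde\Gamma(\mathcal M)\le C\beta^2(\ell^2+b^2k)/n$.*

*Proof* Let $Z=HS$ be the polar decomposition of the $n\times n$ matrix $Z$. By orthogonal invariance, $H$ is uniform and independent of $S$, and $\mathbb ES=\alpha I_n$ for some $\alpha$. If $Z=QT$ is the QR decomposition, then $\operatorname{tr}S\ge\operatorname{tr}Q^TZ=\operatorname{tr}T$. Here $T_{ii}$ is distributed as the length of a standard normal vector in $\mathbb R^{n-i+1}$, so $\alpha\ge\sqrt n/2$ by (F3). Since $h$ is convex, Jensen's inequality in $S$ yields
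$$\alpha^2\tilde h\le\mathbb E\,h(ZG)=\beta^2\,\mathbb EF(Z)^2,\qquad F(Z):=\max_{x\in\mathcal K}\|ZGx\| .$$
The unit ball $\mathcal T$ of the dual norm has $r(\mathcal T)=b$ and $w(\mathcal T)=\ell$. Hence (F2) and (F4) give $\mathbb EF\le(\ell+Cb\sqrt k)\sqrt{f^*}$. The function $F$ is $b\sqrt{f^*}$-Lipschitz for the Frobenius norm, so $\operatorname{Var}F\le b^2f^*$. The statement follows. □

### 2.3 Optimal factorization

The term containing $k$ comes from a simple averaging.

**Proposition 2** *For a transitive norm, $\Gamma(\mathcal M)\ge\beta^2b^2k/(4n)$.*

*Proof* Take $P$ from (1) and $U$ from Lemma 1. Let $y$ lie in the dual unit ball with $\|y\|_2=b$. Let $Q$ be uniformly distributed on the signed permutation matrices preserving the norm. Then $\mathbb E\,Qyy^TQ^T=\frac{b^2}nI_n$, so some $Q$ satisfies $\|U^TQy\|_2^2\ge b^2k/n$. Consequently,
$$\max_{x\in\mathcal K}\|UPx\|\ge\max_{z\in B_k}(Qy)^TUz\ge b\sqrt{k/n}.$$
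It remains to use $r(P\mathcal K)\le2$. □

For the term containing $\ell$, we take a Gaussian matrix $P$, in the spirit of Gluskin's random constructions [7]. A direct union bound over $U$ is too costly, since $U$ has about $nd$ parameters and our failure probabilities are only $\exp(-cn)$. Instead, we control small groups of rows of $U$. The rank $d$ must then be fitted to the norm: a large rank allows only very small groups, while a small rank lets $U$ concentrate on few coordinates.

**Lemma 2** *There is an absolute constant $c_1\in(0,1)$ with the following property. If positive integers $d,q$ satisfy $q^2d\le c_1n$, then there is $P\in\mathbb R^{d\times n}$ such that $r(P\mathcal K)^2\le C(d+k)$ and*
$$\sum_j\lambda_j\max_{i\le p}|u_i^TPx_j|\ge\frac{c_0}2\sqrt{L(p)} \tag{3}$$
*for all $1\le p\le q$ and all separated $u_1,\dots,u_p\in\mathbb R^d$.*

*Proof* For any $q$-tuple $u$ of unit vectors in $\mathbb R^d$, define
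$$\Phi(Z,u):=\sum_j\lambda_j\max_i|u_i^TZx_j|,\qquad\psi(u):=\mathbb E\max_i|u_i^T\xi| .$$
Each $Zx_j$ is a standard normal vector, so $\mathbb E\Phi(Z,u)=\psi(u)$. By the Cauchy–Schwarz inequality and (2),
$$|\Phi(Z,u)-\Phi(Z',u)|\le\sum_j\lambda_j\|(Z-Z')x_j\|_2\le\|Z-Z'\|_F/\sqrt n .$$
Similarly, if $\|u_i-v_i\|_2\le\delta$ for all $i$, then
$$|\Phi(Z,u)-\Phi(Z,v)|\le q\delta\|Z\|_2/\sqrt n,\qquad|\psi(u)-\psi(v)|\le q\delta. \tag{4}$$

Put $\delta:=c_0/(36q)$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. By (F1), the probability that some $q$-tuple $v$ of net points has $\Phi(Z,v)<\psi(v)-c_0/4$ is at most
$$(108q/c_0)^{qd}\exp(-c_0^2n/32)\le\exp\big(108c_1n/c_0-c_0^2n/32\big).$$
The assumption implies $n\ge1/c_1$, so this is at most $\frac14$ if $c_1$ is small enough. By (F2) and Markov's inequality, each of the estimates
$$\|Z\|_2\le8\sqrt n,\qquad r(Z\mathcal K)\le4\big(\sqrt d+w(\mathcal K)\big)$$
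fails with probability at most $\frac14$.

Let $P$ be a value of $Z$ outside these three bad events. The bound on $r(P\mathcal K)$ follows from (F4). By (4), every tuple $u$ satisfies
$$\Phi(P,u)\ge\psi(u)-c_0/4-9q\delta=\psi(u)-c_0/2 .$$
To obtain (3), extend $u_1,\dots,u_p$ to a $q$-tuple by repetition and apply (F3). □

For $y\in\mathbb R^n$, let $y^\downarrow$ be the nonincreasing rearrangement of $|y|$. Put $\phi_s(y):=\frac1s\sum_{i\le s}y_i^\downarrow$.

**Lemma 3** *Let $P$ be as in Lemma 2, and suppose that $d^3\ge64qn^2$. For each $U\in\mathbb R^{n\times d}$ with $U^TU=I_d$, there is an integer $t$ with $d^2/(4n)\le t\le n$ such that, for all $s=1,\dots,t$,*
$$\sum_j\lambda_j\phi_s(UPx_j)\ge\frac{c_0}6\sqrt{\frac dn}\Big(\frac nt\Big)^{1/4}\sqrt{L(p_s)},\qquad p_s:=\min\{q,\lfloor t/s\rfloor\}.$$

*Proof* Write the rows of $U$ as $\rho_iu_i^T$ with unit vectors $u_i$. After permuting the rows, $1\ge\rho_1\ge\dots\ge\rho_n\ge0$. Since $\sum_i\rho_i^2=d$ and $\sum_{i\le n}1/(2\sqrt{ni})<1$, there is $t$ such that
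$$\rho_t^2\ge\frac d{2\sqrt{nt}}. \tag{5}$$
From $\rho_t\le1$ we get $t\ge d^2/(4n)$.

For each $i\le t$, we have
$$\sum_{i'\le t}(u_{i'}^Tu_i)^2\le\rho_t^{-2}\|Uu_i\|_2^2\le2n/d .$$
Thus at most $8n/d$ indices $i'\le t$, including $i$ itself, satisfy $|u_{i'}^Tu_i|>\frac12$. By greedy selection, any subset of $\{1,\dots,t\}$ with at least $8qn/d$ elements contains $q$ indices whose vectors are separated.

Fix $s\le t$. We successively select $\lceil s/2\rceil$ disjoint groups in $\{1,\dots,t\}$, each indexing $p_s$ separated vectors. This is possible because, before each selection, at most $sp_s/2\le t/2$ indices have been used, and $t/2\ge d^2/(8n)\ge8qn/d$.

Taking the largest entry in each group $J$, we obtain
$$s\,\phi_s(UPx_j)\ge\rho_t\sum_J\max_{i\in J}|u_i^TPx_j| .$$
Averaging over $j$ and using (3) gives $\sum_j\lambda_j\phi_s(UPx_j)\ge\frac{c_0}4\rho_t\sqrt{L(p_s)}$. Now apply (5). □

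Next, we estimate a symmetric norm from below by the functions $\phi_s$. Define $\gamma\in\mathbb R^n$ by $\gamma_s:=\sqrt{L(n/s)}$. From $\ln s!\ge s\ln s-s$, $L(x)\le2\sqrt x$ and $L(x)\le4x^{1/4}$, we get
$$\sum_{i\le s}\gamma_i^2\le2s\gamma_s^2\le4\sqrt{ns},\qquad\gamma_s\le2(n/s)^{1/8}. \tag{6}$$

**Lemma 4** *For a symmetric norm and $m\in\{1,\dots,n\}$, there are $\mu_1,\dots,\mu_m\ge0$ with sum $1$ such that*
$$\|y\|\ge\frac{m\ell}{5n}\sum_{s\le m}\mu_s\frac{\phi_s(y)}{\gamma_s}\qquad\forall y\in\mathbb R^n .$$

*Proof* Put $W:=\frac1n\sum_i\exp(\xi_i^2/4)$, so that $W\ge1$ and $\mathbb EW=\sqrt2$. Since $s\exp((\xi_s^\downarrow)^2/4)\le nW$, we have
$$(\xi^\downarrow_s)^2\le4\big(\ln(n/s)+\ln W\big)\le4W\gamma_s^2 .$$
Absolute norms are monotone, and therefore $\ell\le2\|\gamma\|\,\mathbb E\sqrt W\le3\|\gamma\|$.

Choose $a$ in the dual unit ball with $a^T\gamma=\|\gamma\|$. By symmetry and the rearrangement inequality, we may assume $a=a^\downarrow$. Put $a_{n+1}:=0$ and $\nu_s:=s(a_s-a_{s+1})\ge0$. Then
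$$\|y\|\ge a^Ty^\downarrow=\sum_s\nu_s\phi_s(y),$$
with equality for $y=\gamma$. By (6), $\phi_s(\gamma)\le\sqrt2\gamma_s$. Hence $N:=\sum_s\nu_s\gamma_s\ge\|\gamma\|/\sqrt2\ge\ell/5$, and the weights $\mu_s:=\nu_s\gamma_s/N$ prove the case $m=n$.

For $s>m$, we have $\phi_s(y)/\gamma_s\ge\frac mn\phi_m(y)/\gamma_m$. The general case follows by moving the weight of all $s>m$ to $m$. □

**Proposition 3** *For a symmetric norm, $\Gamma(\mathcal M)\ge c\beta^2\ell^2/n$.*

*Proof* Put $q_0:=\max\{64,\lceil2/c_1\rceil\}$. If $n<q_0^{22}$, then $\ell^2\le b^2n\le Cb^2k$, and Proposition 2 applies. Otherwise, use Lemma 4 with $m:=\lfloor n/q_0^{22}\rfloor$, and put $\mu_s:=0$ for $s>m$. This gives
$$\|y\|\ge c\ell\sum_s\mu_s\phi_s(y)/\gamma_s . \tag{7}$$

Let $s_1:=\lfloor k^2/n\rfloor$, and suppose first that $\sum_{s\le s_1}\mu_s\ge\frac12$. The vector $y:=(\gamma_1,\dots,\gamma_{s_1},0,\dots,0)^T$ satisfies $\|y\|\ge c\ell$ by (7), and $\|y\|_2^2\le4k$ by (6). Thus $\ell^2\le Cb^2k$, and Proposition 2 applies again. From now on, $\sum_{s\le s_1}\mu_s<\frac12$.

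*Choice of the scale.* We argue as in the rising sun lemma. Let $t_0$ minimize
$$D(t):=\sum_{s\le t}\mu_s-\frac14\Big(\frac tn\Big)^{1/8}$$
over $t\in\{s_1,\dots,n\}$. We have $D(s_1)<\frac12$, while $D(t)\ge\frac34$ for $t\ge m$. Hence $s_0:=t_0+1$ satisfies $k^2/n<s_0\le m$. For every integer $t$ with $2s_0\le t\le n$, the inequality $D(t)\ge D(t_0)$ yields
$$\sum_{s=s_0}^t\mu_s\ge\frac{1-2^{-1/8}}4\Big(\frac tn\Big)^{1/8}. \tag{8}$$

*Choice of the objective.* Define
$$q:=\lfloor(n/s_0)^{1/22}\rfloor,\qquad d:=\lceil n/q^3\rceil .$$
The bounds on $s_0$ give $q\ge q_0$ and $q^{11}\le n/k$. It follows that
$$d\ge k,\qquad q^2d\le2n/q\le c_1n,\qquad d^3\ge n^3/q^9\ge q^2n^2\ge64qn^2 .$$
Take $P$ from Lemma 2, so that $r(P\mathcal K)^2\le Cd$. Then take $U$ from Lemma 1 and $t$ from Lemma 3. Since $t\ge n/(4q^6)\ge q^{16}s_0/4\ge2s_0$, inequality (8) holds for this $t$.

*The estimate.* For $s_0\le s\le t$, we have both
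$$\gamma_s^2\le1+22\ln(q+1)\le23L(q)$$
and
$$\gamma_s^2=\gamma_t^2+\ln(t/s)\le\gamma_t^2+L(\lfloor t/s\rfloor)\le2\gamma_t^2L(\lfloor t/s\rfloor).$$
Thus $\gamma_s^2\le23\gamma_t^2L(p_s)$, and (6) gives $\sqrt{L(p_s)}/\gamma_s\ge c(t/n)^{1/8}$. Combining this with (7), Lemma 3 and (8), we obtain
$$\max_{x\in\mathcal K}\|UPx\|\ge\sum_j\lambda_j\|UPx_j\|\ge c\ell\sqrt{\frac dn}\Big(\frac nt\Big)^{1/4}\Big(\frac tn\Big)^{1/8}\sum_{s=s_0}^t\mu_s\ge c\ell\sqrt{\frac dn}.$$
Lemma 1 now gives $c\beta^2\ell^2d/n\le Cd\,\Gamma(\mathcal M)$. □

This completes the proof of Theorem 1.

## 3 Duality gap for maximum norm

For the maximum norm, $\beta^2=n$ and $b=1$, and $h^*$ is the bound $g^*$ of [10, Theorem 1].

**Proposition 4** *We have $\Gamma_\infty(\mathcal M)\asymp k(\mathcal M)$. In particular, $\Gamma_\infty([-e,e])\asymp n$. If $\mathcal M=\{x;\ |Fx|\le e\}$, where $F\in\mathbb R^{m\times n}$ has rank $n$, then $\Gamma_\infty(\mathcal M)\ge cn/\ln(2m)$.*

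*Proof* The first statement follows from Corollary 1 and $k\ge c\ln n$. The box has $w=n\sqrt{2/\pi}$ and $r=\sqrt n$, so $k\ge cn$ by (F4).

For the last statement, we follow [6]. Under (2), the rows of $F$ have length at most $\sqrt n$. Since $\xi/\|F\xi\|_\infty\in\mathcal M$, we have $\|\xi\|_2^2\le\|F\xi\|_\infty\max_{x\in\mathcal M}\xi^Tx$. The Cauchy–Schwarz inequality and (F3) give
$$2n/\pi\le(\mathbb E\|\xi\|_2)^2\le\sqrt{2n\ln(2m)}\;w(\mathcal M).$$
Hence $k\ge cn/\ln(2m)$ by (F4). □

Thus the estimate $g^*\le nf^*$ from [10] has the right order already on a box. Up to a logarithm, it has the right order on every origin-symmetric polytope with polynomially many facets. On these polytopes, the semidefinite relaxation loses only $O(\ln(2m))$ [14].

### 3.1 The best feasible sets

At the other extreme, we can identify the leading constant.

**Theorem 2** *If $\mathcal M$ spans $\mathbb R^n$ and has $v$ vertices, then*
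$$2\ln n-10\ln\ln n-C\le\Gamma_\infty(\mathcal M)\le2\ln v+C .$$
*In particular, simplices have gap $(2+o(1))\ln n$, which is asymptotically the least possible.*

*Proof* For the upper bound, we use a theorem of Zakharov [16]. It provides an absolute constant $\eta\in(0,1)$ such that every subset of the unit sphere of $\mathbb R^n$ with normalized measure at least $1-\eta$ contains an orthonormal basis.

Scale $A$ so that $f^*=1$, and define $\varepsilon>0$ by $n\varepsilon^2=2\ln(2v/\eta)$. For a vertex $x$, the unit vectors $u$ with $|u^TGx|>\varepsilon$ have measure at most $2\exp(-n\varepsilon^2/2)=\eta/v$. Hence some orthonormal basis avoids all these sets. Using it as the rows of $H$ gives $h(HG)\le n\varepsilon^2=2\ln v+C$.

For the lower bound, we may assume that $n$ is large. If $k\ge8\ln n$, then Proposition 2 suffices. Otherwise, $w(\mathcal K)\le C\sqrt{\ln n}$ by (F4). Put
$$\sigma(y):=\max_{x\in\mathcal K}y^Tx,\qquad\tau:=\sqrt{2\ln n-10\ln\ln n},\qquad d:=\lceil\ln^3n\rceil .$$
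Under (2), the geometric Brascamp–Lieb inequality [2] states that
$$\int_{\mathbb R^n}\prod_j\varphi(x_j^Ty)^{n\lambda_j}\,dy\le\Big(\int_{\mathbb R}\varphi\Big)^n$$
for integrable $\varphi\ge0$. As in [15], take for $\varphi$ the standard normal density restricted to $[-\tau,\tau]$. Since $\Pr(|\xi_1|>\tau)\ge c\tau^{-1}\exp(-\tau^2/2)\ge(\ln^4n)/n$, we obtain
$$\Pr(\sigma(\xi)\le\tau)\le\Pr(|\xi_1|\le\tau)^n\le\exp(-\ln^4n).$$

Let $Z$ have size $d\times n$. The unit sphere of $\mathbb R^d$ has a $(1/d)$-net with at most $(3d)^d=\exp(o(\ln^4n))$ points. So, with probability tending to one, $\sigma(Z^Tu)>\tau$ at all net points $u$. By (F1) and (F2), with probability at least $1-\exp(-2)$,
$$r(Z\mathcal K)\le\sqrt d+w(\mathcal K)+2\le\sqrt d\,(1+C/\ln n).$$
Let $P$ be a value of $Z$ with both properties. The function $u\mapsto\sigma(P^Tu)$ is $r(P\mathcal K)$-Lipschitz, so $\sigma(P^Tu)\ge\tau-2/\sqrt d$ for all unit vectors $u$.

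The matrix $U$ from Lemma 1 has a row of squared length at least $d/n$. Therefore
$$\Gamma_\infty(\mathcal M)\ge\frac{d(\tau-2/\sqrt d)^2}{d(1+C/\ln n)^2}\ge\tau^2-C. \qquad\square$$

For instance, a spanning polytope described by $x\ge0$ and $m$ further inequalities has at most $\binom{n+m}m\le(n+1)^m$ vertices. Its gap is at most $2m\ln(n+1)+C$.

## 4 Duality gap for other vector norms

With less symmetry, optimization of the factor can improve the order of the guarantee.

**Theorem 3** *Let $\mathcal M$ be a polytope spanning $\mathbb R^n$.*

(i) *For a transitive norm, $\widetilde\Gamma(\mathcal M)\le C\ln n\cdot\Gamma(\mathcal M)$.*

(ii) *For any norm, $\widetilde\Gamma(\mathcal M)\le n\cdot\Gamma(\mathcal M)$.*

*For suitable norms and polytopes, the order in* (i) *is attained whenever $n$ is a square, and the order in* (ii) *is attained for every $n$, even by an absolute norm.*

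*Proof* (i) Averaging $|y|$ over the transitive group gives $\|y\|\ge\|e\|\,\|y\|_1/n$. By Corollary 1,
$$\Gamma(\mathcal M)\ge\beta^2\|e\|^2n^{-2}\,\Gamma_1(\mathcal M)\ge c\beta^2\|e\|^2/n .$$
On the other hand, $\ell\le\|e\|\,\mathbb E\|\xi\|_\infty\le\|e\|\sqrt{2\ln(2n)}$. The claim follows from Propositions 1 and 2.

(ii) Every factor satisfies $h(R)\le\beta^2b^2f^*$. Under (2), the objective $A=I_n$ has $f^*=1$ and $h^*\ge\beta^2b^2/n$.

Sharpness is shown in the next two examples. □

**Example 1** Let $n=m^2$, and split the indices into $m$ consecutive blocks $J$ of size $m$. Consider the transitive norm $\|y\|:=\sum_J\max_{i\in J}|y_i|$ and the simplex $\mathcal M:=\{x\ge0;\ e^Tx\le1\}$. For $A=I_n$ we have $f^*=1$, and (F3) gives
$$\mathbb E\|H_{*1}\|=\ell/\mathbb E\|\xi\|_2\ge c_0\sqrt{L(m)},$$
where $H_{*1}$ is the first column of $H$. Hence $\widetilde\Gamma(\mathcal M)\ge c\beta^2\ln n$.

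Now let $A$ be arbitrary with $f^*=1$, so that the columns of $G$ lie in $B_n$. By [5,8], for any $n$ vectors in $B_i$, $i\le n$, there is a unit vector in $\mathbb R^i$ whose inner products with all of them are at most $C\gamma_i/\sqrt i$ in absolute value. Choose the rows of $H$ in the order $i=n,\dots,1$. At each step, apply this result to the projections of the columns of $G$ onto the orthogonal complement of the rows already chosen. Then $|HGx|_i\le C\gamma_i/\sqrt i$ for all $x\in\mathcal M$.

The first block contributes at most $1$ to $\|HGx\|$. Since $\gamma_i/\sqrt i$ decreases, each further block contributes at most the average of $C\gamma_i/\sqrt i$ over the preceding block. By (6),
$$\|HGx\|\le1+\frac Cm\sum_{i=1}^n\frac{\gamma_i}{\sqrt i}\le1+\frac{C\sqrt n}m\le C .$$
Therefore $\Gamma(\mathcal M)\le C\beta^2$.

**Example 2** Let $\|y\|:=\|y\|_2+\sqrt n\,|y_1|$ and $\mathcal M:=[-e,e]$, so that $\beta=1$. For $A=I_n$ we have $f^*=n$ and $h(H)\ge n\|H_{1*}\|_1^2$, where $H_{1*}$ is the first row of $H$. Since $\mathbb E\|H_{1*}\|_1=\mathbb E\|\xi\|_1/\mathbb E\|\xi\|_2\ge\sqrt{2n/\pi}$, we get $\widetilde\Gamma(\mathcal M)\ge2n/\pi$.

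For arbitrary $A$, averaging over the vertices gives $f^*\ge\|G\|_F^2$. Hence some column of $G$ has length at most $\sqrt{f^*/n}$. Choose the first row of $H$ orthogonal to all the other columns. Then $\|HGx\|\le2\sqrt{f^*}$ on $\mathcal M$, and so $\Gamma(\mathcal M)\le4$.

## 5 Conclusion

We determined the order of the worst duality gap for all symmetric norms and all spanning polytopes, and showed that a random factorization achieves it. For the maximum norm, the method has a good guarantee exactly when $k(\mathcal M)$ is small, and simplices are asymptotically the best feasible sets. Several problems remain.

First, the constants in Theorem 1 are far from optimal, and we do not know the largest value of $\widetilde\Gamma/\Gamma$ for symmetric norms. We also do not know whether the term $\ln\ln n$ in Theorem 2 is needed.

Second, the examples in Section 4 show that the formula of Theorem 1 fails for $\Gamma$ without permutation invariance. A formula covering all norms is missing.

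Third, our lower bounds do not extend to the general preconditioners of [10, Section 3]. On the box $[-e,e]$, the matrix $\sqrt{f^*/n}\,G^{-1}$ is an admissible preconditioner and gives exactly $f^*$, while orthogonal matrices can lose a factor of order $n$. It would be useful to find the invariant that replaces $k(\mathcal M)$ in that setting.
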